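# FINDING A JOINTLY ε-OPTIMAL ARM CAN BE CHEAPER THAN VERIFYING ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a structured bandit with unaligned reward and dueling feedback, a learner must return an arm that is ε-optimal under both modalities. Verifying any named arm takes at least order $HL$ queries, where $H$ is an experimental-design value and $L=\log(1/\delta)$. We ask whether a δ-correct learner must pay this price. It need not, and we determine the largest possible saving up to absolute constants. Consider instances of dimension $d$ with $s$ jointly ε-optimal arms, the best of which clears the tolerance by $\beta\varepsilon$. The smallest possible ratio of the optimal sample complexity to $H$ has order

$$\frac1L\log^2\!\Big(1+\sqrt{\frac{L}{s\delta}}\Big)+\frac{L^2}{L+d}+\beta^2L .$$

At fixed confidence, finding can therefore be of order $d$ times cheaper than verifying. The saving is at most a constant factor when the modalities share a best arm. For $s=\lceil\delta^{-\gamma}\rceil$ and unrestricted $d$ and $\beta$, we also obtain the exact leading term $2(1-\sqrt\gamma)_+^2L$.

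## 1 INTRODUCTION

A system that selects a response for deployment may have to satisfy both a panel giving ratings and a judge comparing pairs. When the two disagree, neither favorite need be acceptable. The acceptable responses are then compromises, and many of them may lie just inside the tolerance.

Anonymous (2026) models this situation as a linear bandit with one parameter for rewards and another for duels. That paper attaches a hardness $H_i^R+4H_i^D$ to each acceptable arm $i$, which measures the cost of verifying it. Its lower bound for returning one acceptable arm is $2\,\mathrm{kl}((1-\delta)/s,\delta)\,H$, where $H$ is the smallest hardness and $s$ is the number of acceptable arms. This bound decays at least as fast as $1/s$, and it requires $\delta<1/(s+1)$. At $\delta=0.05$, it says nothing about an instance with twenty acceptable arms.

The decay looks like an artifact of the proof, since a learner that stops with confidence seems to have verified whichever arm it returns. This raises a question: *is finding an acceptable arm always as expensive as verifying the easiest one, and if not, how much cheaper can it be?*

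**Main contributions.** First, we prove a lower bound for every number of acceptable arms. It has three terms, governed by that number, the dimension, and the slack of the best compromise. When $s\le\delta^{-1/2}$, it improves the bound above by a factor of order at least $s$.

Second, we construct instances and a δ-correct algorithm, SCREEN-DRAW, that attain all three terms simultaneously up to an absolute constant. The algorithm checks that few candidates are bad and then draws one at random. Checking that few are bad can be much cheaper than checking that a given one is good.

Third, we determine the exact leading constant when $s$ is a power of $1/\delta$.

### 1.1 LITERATURE REVIEW

**Identification with one correct answer.** When the answer is unique, a change of measure bounds the sample complexity below by the cost of verification, at every small δ (Kaufmann et al., 2016; Garivier & Kaufmann, 2016; Fiez et al., 2019). At moderate confidence, finding can cost more than verifying (Simchowitz et al., 2017; Chen et al., 2017). Our separation has the opposite direction.

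**Multiple correct answers.** Degenne & Koolen (2019) proved that the easiest correct answer determines the complexity as $\delta\to0$ on a fixed instance. See also Garivier & Kaufmann (2021) and Wang & You (2026). Jourdan & Degenne (2022) treated linear bandits and noted that it was unclear whether equivalent non-asymptotic lower bounds hold. Our results give such a bound, up to a constant, for one modality with unrestricted parameters, and rule it out for two. Katz-Samuels & Jamieson (2020) saved samples by dropping the requirement to stop. Our learner does stop, with the usual error guarantee.

**Fused bandits.** Wang et al. (2025) and Zeng et al. (2026) studied aligned reward and dueling feedback. The unaligned model and its hardness quantities are due to Anonymous (2026).

**Techniques.** Our lower bound combines the likelihood-ratio arguments of the multiple-answer literature with mixture priors from signal detection. The expression $(1-\sqrt\gamma)^2$ also appears there, as a detection boundary (Donoho & Jin, 2004). From Chen et al. (2017) we take two ideas: testing a norm by randomized sampling, and building a globally correct algorithm that is fast at one instance. Our drawing step is an exponential mechanism (McSherry & Talwar, 2007). We bound its normalizer by a second moment followed by concentration, as is common for spin glasses (Talagrand, 2003).

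## 2 PROBLEM FORMULATION

There are $K$ arms with known features $x_i\in\mathbb R^d$, whose differences span $\mathbb R^d$. The unknown parameter is $\theta=(\theta_R,\theta_D)\in\mathbb R^{2d}$. A reward query of arm $i$ returns a sample of $\mathcal N(x_i^\top\theta_R,1)$. A duel of $j$ and $k$ returns a Bernoulli variable with mean $\mu((x_j-x_k)^\top\theta_D)$, where $\mu$ is the logistic function. For $m\in\{R,D\}$, define

$$\Delta_{m,i}=\max_j(x_j-x_i)^\top\theta_m,\qquad \Delta_i=\max_m\Delta_{m,i},\qquad \mathcal S_\varepsilon(\theta)=\{i:\Delta_i<\varepsilon\}.$$

An algorithm may randomize. It stops at time $\tau$ and either returns an arm $\hat i$ or declares that $\mathcal S_\varepsilon$ is empty. It is *δ-correct* if:

- at every parameter, it stops with a wrong answer with probability at most δ;
- it stops almost surely whenever $\min_i\Delta_i\ne\varepsilon$.

Correctness is thus required even where $\mathcal S_\varepsilon$ is empty. The lower-bound proof and the algorithm of Anonymous (2026) use this convention too. Let $T^\star(\theta,\delta)$ be the infimum of $\mathbb E_\theta\tau$ over δ-correct algorithms.

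For a distribution $\nu$ on the queries of modality $m$, let $M_m(\nu)$ be the second-moment matrix of their features, which are $x_i$ for rewards and $x_j-x_k$ for duels. For $i\in\mathcal S_\varepsilon(\theta)$, set

$$H_i^m=\inf_{\nu:\,M_m(\nu)\succ0}\ \max_{k\ne i}\frac{\|x_k-x_i\|^2_{M_m(\nu)^{-1}}}{(\varepsilon-(x_k-x_i)^\top\theta_m)^2},\qquad H=\min_{i\in\mathcal S_\varepsilon(\theta)}\big(H_i^R+4H_i^D\big).$$

Throughout, $0<\delta\le1/20$ and $L=\log(1/\delta)>2.99$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *verifier* of arm $i$ accepts with probability at least $1/2$ at θ, and with probability at most δ wherever $i$ is unacceptable. Every verifier needs at least $2\,\mathrm{kl}(1/2,\delta)H\ge HL/2$ expected queries at θ, even if it is designed for θ (Appendix B.1).

### 2.1 LOWER BOUND

Let $s=|\mathcal S_\varepsilon(\theta)|\ge1$, and define the *relative slack* $\beta=1-\min_i\Delta_i/\varepsilon\in(0,1]$. Put $Y=\sqrt{L/(s\delta)}$ and

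$$\Psi=\Psi_{\rm size}+\Psi_{\rm dim}+\Psi_{\rm slack},\qquad 
\Psi_{\rm size}=\frac{\log^2(1+Y)}{L},\quad \Psi_{\rm dim}=\frac{L^2}{L+d},\quad \Psi_{\rm slack}=\beta^2L .$$

**Theorem 1 (Lower bound for any number of acceptable arms).** *Every instance with $s\ge1$ satisfies $T^\star(\theta,\delta)\ge cH\Psi$. It also satisfies*

$$T^\star(\theta,\delta)\ge 2(1-\delta)H\Big(\sqrt L-\sqrt{\log\tfrac{s}{1-\delta}}\Big)_+^2, \tag{1}$$

$$T^\star(\theta,\delta)\ge\frac{2\beta^2}{(3-\beta)^2}\,\mathrm{kl}\Big(\frac{1-\delta}2,\delta\Big)H. \tag{2}$$

The proof is in Appendix B. On a fixed instance, (1) gives the asymptotic bound $(2-o(1))HL$.

If the modalities share a best arm, then $\beta=1$, and (2) gives $T^\star\ge cHL$ regardless of $s$ and $d$. The proof of (2) applies unchanged to ordinary ε-best arm identification with rewards alone, where $\beta=1$ always holds. A large saving therefore requires disagreement between the modalities.

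## 3 SCREEN-DRAW: FINDING WITHOUT VERIFYING

Fix $d\ge4$, $s\ge1$, $\beta\in(0,1]$ and δ. Let $n=d-2$ and $\lambda=\sqrt{\min\{L/2,\log s\}}$. Our instance uses the following vectors, constructed in Appendix C.1.

**Lemma 2 (Geometry).** *There are absolute constants $\alpha\in(0,1/2)$ and $C_1\ge1$, a list $b_1,\dots,b_{4n}\in\mathbb R^n$ consisting of opposite pairs, and unit vectors $u_1,\dots,u_s\in\mathbb R^n$ such that:*

- **(G1)** *The average of $b_jb_j^\top$ is $I$. For every $z$, at least a $2\alpha$ fraction of the indices satisfy $|b_j^\top z|\ge\alpha\|z\|$.*
- **(G2)** *$|b_j^\top u_i|\le8$ for all $i,j$.*
- **(G3)** *For all $z\ne0$ and $t>0$, with $\Lambda=\|z\|^2/t^2$,*
$$\#\{i:u_i^\top z\le-t\}\le C_1\Lambda+es\exp(-n/(C_1\Lambda)).$$
- **(G4)** *$s^{-2}\sum_{i,k}\exp(\lambda^2u_i^\top u_k)\le4\exp(64\lambda^4/n)$.*

Write $\mathbb R^d=\mathbb R^n\times\mathbb R\times\mathbb R$ and take $\varepsilon\le1$. Let $\theta_R=(0,1-\beta,-2)$ and $\theta_D=(0,-2,-1)$. The arms are as follows.

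| Arm | Feature | Reward score | Dueling score |
|---|---|---|---|
| Candidate $i\le s$ | $(u_i,0,0)$ | $0$ | $0$ |
| Witness $x_{\rm w}$ | $(0,\varepsilon,0)$ | $(1-\beta)\varepsilon$ | $-2\varepsilon$ |
| Probe $j$ | $(b_j,0,1)$ | $-2$ | $-1$ |
| Calibration arm | $(0,1,1)$ | $-1-\beta$ | $-3$ |

The witness has the best reward, but the dueling modality rejects it. The acceptable arms are exactly the $s$ candidates, and the relative slack is β.

Every candidate is expensive to verify. Take $y=x_{\rm w}-(u_i,0,0)$ and $h=(-u_i,0,0)$. Then $y^\top h=1$, while (G2) gives $|x^\top h|\le8$ for every arm $x$. By Cauchy–Schwarz, $\|y\|^2_{M_R(\nu)^{-1}}\ge1/64$ for every design. Hence

$$H\ge\frac1{64\beta^2\varepsilon^2}. \tag{3}$$

### 3.1 SCREENING AND DRAWING

Let $t=(1-\omega)\beta\varepsilon$, where $\omega=1/2$ except in Appendix C.5. For an arbitrary parameter $\theta'$, let $z_m$ denote the first $n$ coordinates of $\theta'_m$. Call $\theta'$ *tame* if $x_{\rm w}^\top\theta_R'\le\varepsilon-t$, $x_{\rm w}^\top\theta'_D\le0$, and the probes and calibration arm have nonpositive scores in both modalities. Comparing candidate $i$ with each type of arm gives

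$$\theta'\text{ tame},\quad \|z_R\|,\|z_D\|<\varepsilon/2,\quad u_i^\top z_R>-t\quad\Longrightarrow\quad i\in\mathcal S_\varepsilon(\theta'). \tag{4}$$

We use two tests from Appendix C.2. Each passes with probability at least $1-\kappa$ at θ. The test COARSE$(\kappa)$ passes with probability at most κ if $\theta'$ is not tame. The test NORM$(m,\rho,\kappa)$ passes with probability at most κ if $\|z_m\|\ge\rho$.

---

**Algorithm 1** SCREEN-DRAW

Let $A_0$ be a sufficiently large absolute constant. For phases $p=1,2,\dots$, set $A=A_0p^2$ and $r=\sqrt{A\Psi}$. Every test and step uses fresh samples.

1. **Screen.** Run the following tests, and move to the next phase if any fails:
   - COARSE$(\delta/A)$, NORM$(D,\varepsilon/2,\delta/A)$ and NORM$(R,t\sqrt L/r,\delta/A)$;
   - the *graded tests* NORM$(R,2^lt/r,4^{-l-1})$ for $1\le l\le\lfloor\log_4L\rfloor$.
2. **Estimate.** Query the reward of each probe $\lceil r^2/(4nt^2)\rceil$ times, making $N$ queries in total. Let $g=N^{-1/2}\sum b_jO$, where the sum runs over these queries, $j$ is the probe queried, and $O$ is its reward.
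3. **Draw.** Set $W_i=\exp(\lambda u_i^\top g-\lambda^2/2)$ and $\bar W=s^{-1}\sum_iW_i$. If $\bar W\ge W_{\min}:=\frac12\exp(-23\lambda^3/\sqrt n)$, stop and return candidate $i$ with probability proportional to $W_i$.

---

One bad candidate needs only $\|z_R\|\approx t$, which is expensive to detect. By (G3), many bad candidates force a larger norm, which is cheaper to detect. The screen handles the case of many bad candidates. If there are only a few, the draw is unlikely to select one, and the exponential weights reduce that chance further.

**Lemma 3 (Phase-wise guarantee).** *For all sufficiently small ε, every phase satisfies the following.*

1. *It uses at most $CA^2\Psi/t^2$ queries.*
2. *At θ, it returns an arm with probability at least $1/88$.*
3. *At every $\theta'$, it returns an unacceptable arm with probability at most $9C_1\delta/A$.*

### 3.2 UPPER BOUND OF SCREEN-DRAW

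To ensure termination at other parameters, we interleave Algorithm 1 with the uniform-sampling fallback of Appendix C.4.

**Theorem 4 (Correctness and sample complexity).** *Fix $d\ge4$, $s\ge1$, $\beta\in(0,1]$ and $\delta\le1/20$. For all sufficiently small ε,* SCREEN-DRAW *with the fallback is δ-correct on the arm set above, and $\mathbb E_\theta\tau\le CH\Psi$.*

**Comparison to the lower bound in Theorem 1.** The two theorems answer the question of the introduction.

**Corollary 5 (Sharp ratio).** *For all $d\ge4$, $s\ge1$, $\beta\in(0,1]$ and $\delta\le1/20$,*

$$c\,\Psi\le\inf\frac{T^\star(\theta,\delta)}H\le C\,\Psi .$$

*The infimum is over arm sets, tolerances and parameters with dimension $d$, exactly $s$ acceptable arms, and relative slack β.*

At fixed δ, we have $\Psi\asymp1/s+1/d+\beta^2$. Taking $s=d$ and $\beta=d^{-1/2}$ gives an instance with $O(d)$ arms on which finding is of order $d$ times cheaper than verifying any arm.

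**Comparison with existing works.** The table isolates the dependence on $s$ by taking $d$ large and β small. Entries are multiples of $H$.

| Acceptable arms | Lower bound of Anonymous (2026) | Sharp order |
|---|---|---|
| $s\le\delta^{-1/2}$ | at most $2L/s$ | $L$ |
| $s=\lceil1/\delta\rceil$ | none | $(\log L)^2/L$ |
| $s\ge L/\delta$ | none | $1/(s\delta)$ |

If instead $s$ and β are unrestricted, the sharp order is $\min\{L,L^2/d\}$. The asymptotic order $HL$ is then a uniform lower bound exactly when $L$ is at least of order $d$.

**Remark 6.** SCREEN-DRAW is correct at every parameter but is designed to be fast at θ. This is what is needed to show that an instance-dependent lower bound cannot be improved, and the verifiers it beats may be designed for θ as well. All scores at θ lie in $[-3,1]$, so the saving does not come from logistic saturation.

## 4 THE EXACT LEADING CONSTANT

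When the dimension is unrestricted, there is an explicit version of our instance: the $u_i$ are coordinate vectors, and the $b_j$ are all sign vectors. It shows that (1) has the correct leading constant.

**Theorem 7.** *Let $F(s,\delta)$ be the infimum of $T^\star(\theta,\delta)/H$ over all instances with $s$ acceptable arms. For every $\gamma>0$,*

$$\lim_{\delta\to0}\frac{F(\lceil\delta^{-\gamma}\rceil,\delta)}{2\log(1/\delta)}=(1-\sqrt\gamma)_+^2 .$$

For example, $\delta^{-1/4}$ acceptable arms can already cut the cost to one quarter of $2HL$. The proof is in Appendix C.5.

## 5 CONCLUSION

With unaligned feedback, a learner can confidently return an acceptable arm using fewer queries than the verification of any arm requires. The saving is limited by the number of acceptable arms, the dimension, and the relative slack. These three limits can be attained together, up to an absolute constant.

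## A DISCUSSION ON FURTHER WORK

We have not determined the exact constants in the dimension and slack terms. It is also open how much of the saving a single algorithm can obtain at all parameters simultaneously.

## B PROOFS OF LOWER BOUND

Fix θ and a δ-correct algorithm with $\mathbb E_\theta\tau<\infty$. Unmarked probabilities and expectations are taken at θ, and $\mathcal S=\mathcal S_\varepsilon(\theta)$.

### B.1 CHANGE OF MEASURE

Embed the feature of each query $q$ in the block of its modality, obtaining $\psi_q\in\mathbb R^{2d}$. For a nonnegative allocation $\mathbf N=(N_q)$ with total mass $|\mathbf N|$, define

$$V(\mathbf N)=\sum_{q\text{ reward}}N_q\psi_q\psi_q^\top+\frac14\sum_{q\text{ duel}}N_q\psi_q\psi_q^\top .$$

Let $\mathbf N_\tau$ be the algorithm's query counts and $V=V(\mathbf N_\tau)$. Fix $T>\mathbb E\tau$. Add uniform mass to $\mathbb E\mathbf N_\tau$ to obtain an allocation $\bar{\mathbf N}$ of mass $T$, and put $\bar V=V(\bar{\mathbf N})\succ0$. We prove each bound for $T$ and then let $T\downarrow\mathbb E\tau$.

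Let $Z$ be the sum over all rounds of $\psi_q(O-m_q)$, where $q$ is that round's query, $O$ is its observation, and $m_q$ is its mean at θ. Let $\ell(h)$ be the log-likelihood ratio of the stopped transcript for $\theta+h$ against θ. Since $\mu'\le1/4$,

$$\ell(h)\ge h^\top Z-\tfrac12\|h\|_V^2,\qquad \mathbb E e^{h^\top Z-\|h\|_V^2/2}\le1,\qquad \mathbb EZ=0,\qquad \mathbb EZZ^\top\preceq\bar V. \tag{5}$$

The second statement follows from the first and $\mathbb Ee^{\ell(h)}\le1$. The last two follow from optional stopping for a square-integrable martingale. Data processing then gives the standard inequality

$$\tfrac12\|h\|_{\bar V}^2\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_{\theta+h}(E)\big) \tag{6}$$

for every event $E$ of the stopped transcript.

The next lemma is the boundary alternative of Anonymous (2026), written in block form.

**Lemma 8 (Boundary alternatives).** *Let $i\in\mathcal S$ and let $\mathbf N$ have full support. There are a modality $m$, an arm $k$, and a vector $h$ supported on block $m$ such that*

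$$(x_k-x_i)^\top(\theta_m+h_m)=\varepsilon,\qquad \|h\|^2_{V(\mathbf N)}\le|\mathbf N|/H .$$

*If $y$ is $x_k-x_i$ embedded in block $m$, then $i\notin\mathcal S_\varepsilon(\theta+h+\xi)$ whenever $y^\top\xi\ge0$.*

*Proof.* Let $N_m$ be the mass on modality $m$, and set $w_R=1$, $w_D=4$. Since $\sum_m w_mH_i^m\ge H$, some modality has $N_m/(w_mH_i^m)\le|\mathbf N|/H$. By the definition of $H_i^m$, some $k$ satisfies

$$\|y\|^2_{V(\mathbf N)^{-1}}/f^2\ge w_mH_i^m/N_m,\qquad f=\varepsilon-y^\top\theta>0.$$

Take $h=fV(\mathbf N)^{-1}y/\|y\|^2_{V(\mathbf N)^{-1}}$. ∎

Applying Lemma 8 and (6) to a verifier's acceptance event proves the verification bound of Section 2.

We now choose the alternative after seeing the recommendation, at the cost of a relative entropy. Write $\mathbb E_G$ for expectation conditional on $G$.

**Lemma 9 (Answer-dependent change of measure).** *Let $G\subseteq\{\tau<\infty,\hat i\in\mathcal S\}$ be a transcript event of positive probability, and let $\Pi$ be a distribution on $\mathbb R^{2d}$. For each possible recommendation $i$ on $G$, let $Q_i\ll\Pi$ be concentrated on $\{h:i\notin\mathcal S_\varepsilon(\theta+h)\}$. Given the transcript, draw $h\sim Q_{\hat i}$. Then*

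$$L\le\log\frac1{\mathbb P(G)}+\max_i\mathrm{KL}(Q_i\|\Pi)+\mathbb E_G\big[-h^\top Z+\tfrac12\|h\|_V^2\big]. \tag{7}$$

*Moreover, if fixed vectors $h_i$ satisfy $\mathbb E_G\|h_{\hat i}\|_V^2\le r^2$, then*

$$B:=\mathbb E_G[-h_{\hat i}^\top Z]\le r\sqrt{2\log(s/\mathbb P(G))}. \tag{8}$$

*Proof.* Averaging the error guarantee over $\Pi$ gives

$$\delta\ge\mathbb E\Big[\mathbf 1_G\int\mathbf 1\{\hat i\notin\mathcal S_\varepsilon(\theta+h)\}e^{\ell(h)}\,d\Pi\Big]\ge\mathbb P(G)\,\mathbb E_G\exp\Big(\ell(h)-\log\frac{dQ_{\hat i}}{d\Pi}(h)\Big).$$

Jensen's inequality and (5) yield (7).

For $x>0$, sum the exponential bound in (5) over the vectors $-xh_i$. This gives

$$\mathbb E_G\exp\big(-xh_{\hat i}^\top Z-x^2\|h_{\hat i}\|_V^2/2\big)\le s/\mathbb P(G).$$

By Jensen's inequality, $xB\le\log(s/\mathbb P(G))+x^2r^2/2$. Optimizing over $x$ proves (8). ∎

### B.2 THE EXPLICIT BOUNDS

*Proof of (1).* Take $G=\{\tau<\infty,\hat i\in\mathcal S\}$, so $\mathbb P(G)\ge1-\delta$. For each possible recommendation $i$ on $G$, apply Lemma 8 to $\mathbb E[\mathbf N_\tau\mid\hat i=i]$ plus a uniform allocation of mass $T-\mathbb E\tau$. The resulting vectors satisfy

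$$\mathbb E_G\|h_{\hat i}\|^2_V\le r^2:=\frac{T}{(1-\delta)H}.$$

Let $Q_i$ be the point mass at $h_i$, and let $\Pi$ be the average of the $Q_i$. With $a=\log(s/(1-\delta))$, Lemma 9 gives

$$L\le a+r\sqrt{2a}+r^2/2=(\sqrt a+r/\sqrt2)^2 .$$

Rearranging proves (1). ∎

*Proof of (2).* Choose $i$ with $\Delta_i=(1-\beta)\varepsilon$. Apply Lemma 8 to $i$ and $\bar{\mathbf N}$, obtaining $m,k,h$. Then

$$f:=(x_k-x_i)^\top h_m=\varepsilon+\Delta_{m,k}-\Delta_{m,i}\ge\beta\varepsilon.$$

Let $a=(3-\beta)/\beta$. Suppose that some arm $j$ is acceptable at both $\theta+ah$ and $\theta-ah$. Then

$$(x_k-x_j)^\top(\theta_m+ah_m)<\varepsilon,\qquad (x_i-x_j)^\top(\theta_m-ah_m)<\varepsilon .$$

Adding these inequalities and using $\Delta_{m,j}\ge0$ gives

$$af<2\varepsilon+\Delta_{m,k}+\Delta_{m,i}=f+\varepsilon+2\Delta_{m,i}\le f+(3-2\beta)\varepsilon\le af,$$

a contradiction.

Hence, for one of the two signs, the arm returned at θ is wrong at $\theta\pm ah$ with probability at least $(1-\delta)/2$. By (6), $a^2T/(2H)\ge\mathrm{kl}((1-\delta)/2,\delta)$. ∎

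Since $\mathrm{kl}((1-\delta)/2,\delta)\ge0.475L-\log2\ge L/5$, this proves $T\ge cH\Psi_{\rm slack}$.

### B.3 THE DIMENSION AND SIZE TERMS

Now take $G=\{\hat i\in\mathcal S,\tau\le4T\}$, so $\mathbb P(G)\ge1/2$. For each possible recommendation $i$ on $G$, apply Lemma 8 to $\bar{\mathbf N}+\mathbb E[\mathbf N_\tau\mid G,\hat i=i]$. We obtain $h_i,y_i$ with

$$\|h_i\|^2_{\bar V}+\mathbb E\big[\|h_i\|_V^2\mid G,\hat i=i\big]\le r^2:=5T/H .$$

Thus $h_i$ is hard to detect both in a typical run and in a run that recommends $i$.

In both arguments below, $Q_i$ is the law of $h_i+\xi_i$. The vector $\xi_i$ is obtained by conditioning a symmetric random vector on $y_i^\top\xi_i\ge0$. Before conditioning, its covariance is at most a matrix $\Sigma$ that does not depend on $i$. Hence $\mathbb E\xi_i\xi_i^\top\preceq2\Sigma$.

Put $v=\mathrm{tr}(\Sigma\bar V)$. By (5) and $\mathbb P(G)\ge1/2$, both $\mathbb E_G\|\xi_{\hat i}\|_V^2$ and $\mathbb E_G(\xi_{\hat i}^\top Z)^2$ are at most $4v$. Therefore (7) gives

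$$L\le\log2+\max_i\mathrm{KL}(Q_i\|\Pi)+B+r^2+2\sqrt v+4v. \tag{9}$$

**Dimension.** Let $u=r\sqrt d$, $\sigma^2=r/\sqrt d$ and $\Sigma=\sigma^2\bar V^{-1}$, so $v=2u$. Take $\Pi=\mathcal N(0,\Sigma)$, and let $\xi_i$ have law $\Pi$ conditioned on its half-space. Then

$$\mathrm{KL}(Q_i\|\Pi)=\log2+\frac{\mathbb E\,h_i^\top\bar V\xi_i+\|h_i\|_{\bar V}^2/2}{\sigma^2}\le\log2+\sqrt u+u/2 .$$

Here we used that, by symmetry, the conditioning does not change the law of $|h_i^\top\bar V\xi_i|$. Also, (5) gives $B\le r\,\mathbb E_G\|Z\|_{\bar V^{-1}}\le2u$. Substituting into (9),

$$L\le\log4+4\sqrt u+11u+r^2 .$$

Since $\log4\le L/2$ and $4\sqrt u\le L/4+6u$, we get $L/4\le17r\sqrt d+r^2$. Hence $r^2\ge c\min\{L,L^2/d\}\ge c\Psi_{\rm dim}$.

**Size.** For $p\in(0,1]$, let the variables $\sigma_j$ be independent, equal to each of $\pm1$ with probability $p/2$, and zero otherwise. Let $\Pi$ be the law of $\sum_j\sigma_jh_j$. Obtain $Q_i$ by conditioning on

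$$\sigma_i=1,\qquad y_i^\top\sum_{j\ne i}\sigma_jh_j\ge0 .$$

This event has probability at least $p/4$, so $\mathrm{KL}(Q_i\|\Pi)\le\log(4/p)$. We may take $\Sigma=p\sum_jh_jh_j^\top$, which gives $v\le psr^2$. By (8) and (9),

$$L\le\log(8/p)+r\sqrt{2\log(2s)}+r^2+2\sqrt v+4v .$$

If $sr^2\le1/100$, then $p=1$ makes the right side less than $2.5$, which is impossible. We may therefore take $p=1/(100sr^2)$, obtaining

$$\frac1{s\delta}\le1100\,r^2\exp\big(r\sqrt{2\log(2s)}+r^2\big). \tag{10}$$

We claim that $r^2\ge c\Psi_{\rm size}$. Since $\Psi_{\rm size}\le\min\{L,1/(s\delta)\}$, we may assume $r^2\le\min\{L,1/(s\delta)\}$.

- If $s\ge\delta^{-2}$, then $r^2\le s^{-1/2}$. The exponent in (10) is bounded, so $r^2\ge c/(s\delta)\ge c\Psi_{\rm size}$.
- If $s<\delta^{-2}$, the exponent is at most $4x$, where $x=r\sqrt L$. Then (10) gives $Y\le34xe^{2x}\le e^{36x}-1$. Hence $r^2\ge\Psi_{\rm size}/36^2$.

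Since $r^2=5T/H$, all three terms are established, and Theorem 1 follows. ∎

## C ANALYSIS OF SCREEN-DRAW

### C.1 GEOMETRIC PRIMITIVES

We use four classical results. In the last three, $g$ is a standard Gaussian vector.

- **Kashin (1977; see Ball, 1997, Lecture 4).** For an absolute $c_0>0$, every $\mathbb R^n$ has two orthonormal bases whose union $a_1,\dots,a_{2n}$ satisfies $\sum_j|a_j^\top z|\ge c_0\sqrt n\|z\|$ for all $z$.
- **Šidák (1967).** The probability that $g$ lies in an intersection of symmetric slabs is at least the product of their probabilities.
- **Anderson (1955).** For a symmetric convex set $\mathcal K$ and any $y$, we have $\mathbb P(g+y\in\mathcal K)\le\mathbb P(g\in\mathcal K)$.
- **Gaussian isoperimetry (Borell, 1975).** If $\mathbb P(g\in E)\ge e^{-a^2/2}$ with $a\ge0$, then $g$ is within distance $a$ of $E$ with probability at least $1/2$.

*Proof of Lemma 2.* Let the $b_j$ be the vectors $\pm\sqrt n\,a_j$. Their average outer product is $I$. For a unit vector $z$ and a uniform index $J$, the variable $|b_J^\top z|$ has mean at least $c_0/2$ and second moment one. The Paley–Zygmund inequality gives (G1).

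Let $\mathcal K=\{g:\max_j|a_j^\top g|\le1\}$. Šidák's inequality gives $\mathbb P(g\in\mathcal K)\ge0.46^n$. The chi-squared Chernoff bound gives

$$\mathbb P(\|g\|<\sqrt n/8)\le(\sqrt e/8)^n\le0.21^n.$$

Thus $\mathbb P(\|g\|\ge\sqrt n/8\mid g\in\mathcal K)\ge1/2$. Draw the $u_i$ independently from the law of $u=g/\|g\|$ conditioned on $g\in\mathcal K$ and $\|g\|\ge\sqrt n/8$. This ensures (G2).

By Anderson's inequality, $\mathbb E[e^{y^\top g}\mid g\in\mathcal K]\le e^{\|y\|^2/2}$. The law of $u$ is symmetric, and $|y^\top u|\le8|y^\top g|/\sqrt n$. Therefore

$$\mathbb Ee^{y^\top u}=1+\mathbb E[\cosh(y^\top u)-1]\le1+2\big(e^{32\|y\|^2/n}-1\big)\le e^{64\|y\|^2/n}. \tag{11}$$

The left side of (G4) has expectation at most $e^{\lambda^2}/s+e^{64\lambda^4/n}\le2e^{64\lambda^4/n}$. By Markov's inequality, (G4) holds with probability at least $1/2$.

For a set $\mathcal B$ of size $k\ge1$ and a unit vector $y$, (11) gives

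$$\mathbb P\Big(y^\top\sum_{i\in\mathcal B}u_i\ge x\Big)\le e^{-nx^2/(256k)}.$$

Take $x^2=256k\big(\log5+3k\log(es/k)/n\big)$. Apply a union bound over all $k$, the at most $(es/k)^k$ sets of size $k$, and a $1/2$-net of the sphere with at most $5^n$ points. Except with probability $\sum_{k\ge1}e^{-2k}<1/2$, every nonempty $\mathcal B$ satisfies

$$\Big\|\sum_{i\in\mathcal B}u_i\Big\|^2\le3072\Big(k+\frac{k^2\log(es/k)}n\Big).$$

Fix vectors satisfying this bound and (G4). If $\mathcal B=\{i:u_i^\top z\le-t\}$ has size $k\ge1$, then $kt\le\|z\|\,\|\sum_{\mathcal B}u_i\|$. Hence

$$1\le3072\Lambda\Big(\frac1k+\frac{\log(es/k)}n\Big).$$

One of the two terms contributes at least $1/2$. This proves (G3) with $C_1=6144$. ∎

### C.2 STATISTICAL PRIMITIVES

**Lemma 10 (Screening tests).** *For $\kappa\le1/2$ and $\rho\le1$, the tests of Section 3.1 exist.* NORM$(m,\rho,\kappa)$ *uses at most $C\rho^{-2}\log(1/\kappa)$ queries.* COARSE$(\kappa)$ *uses at most $C_*\log(1/\kappa)$ queries, where $C_*$ depends on $(b_j),(u_i),\beta,\omega$ but not on ε or κ.*

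*Proof.* For NORM, draw a uniform index $J$. If $m=R$, select the reward query of $(b_J,0,1)$. If $m=D$, select its duel against $(-b_J,0,1)$.

Suppose $\|z_m\|\ge\rho$. By (G1), with probability at least α the selected query's mean differs from its mean at θ by at least $\alpha\rho/5$. For rewards, the shifts at two opposite probes are $\pm b_J^\top z_R$ plus a common constant, so one has magnitude at least $|b_J^\top z_R|$. For duels, use $|\mu(x)-1/2|\ge\min\{|x|,1\}/5$.

Repeat the selected query $\lceil C/\rho^2\rceil$ times, so that its empirical mean has error at least $\alpha\rho/10$ with probability at most $\alpha/4$. Raise a flag if the empirical mean differs from the mean at θ by at least $\alpha\rho/10$. The flag probability is at most $\alpha/4$ at θ, and at least $3\alpha/4$ when $\|z_m\|\ge\rho$.

Run this experiment independently $\lceil8\alpha^{-2}\log(1/\kappa)\rceil$ times, and pass if the fraction of flags is below $\alpha/2$. Hoeffding's inequality gives both guarantees.

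For COARSE, divide the two witness inequalities in the definition of tameness by ε. The resulting conditions do not involve ε and hold strictly at θ. Every non-tame parameter is therefore at a distance from θ bounded below independently of ε.

In each modality, the queries not involving the witness span $\mathbb R^d$ and do not depend on ε. Since $\mu$ is strictly increasing, every non-tame parameter changes one of their means by at least some $c_*>0$ independent of ε. Sample these queries equally often, and pass if every empirical mean is within $c_*/2$ of its value at θ. Sub-Gaussian tail bounds and a union bound complete the proof. ∎

### C.3 PHASE-WISE VALIDITY

We prove the three parts of Lemma 3.

**Cost.** Take ε small enough that $\varepsilon^{-2}\ge\max\{C_*,4n\}$. Since $r^2\ge A\beta^2L$, all test radii are at most $\varepsilon/2$, and $AL\varepsilon^{-2}\le r^2/t^2$. Also, $\log(A/\delta)\le AL$.

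By Lemma 10, the first three tests cost at most $CAr^2/t^2$. The graded tests cost at most $C(r^2/t^2)\sum_l(l+1)4^{-l}$. Estimation costs at most $r^2/t^2+4n$. The total is at most $CA^2\Psi/t^2$.

**Success at θ.** The screen passes with probability at least $1-3\delta/A-1/12\ge1/2$.

By (G1) and $\sum_jb_j=0$, we have $g\sim\mathcal N(\sqrt Nz_R,I)$ at every parameter. At θ, it follows that $\mathbb E\bar W=1$, and (G4) gives $\mathbb E\bar W^2\le4e^x$ with $x=64\lambda^4/n$. By Paley–Zygmund,

$$\mathbb P(\bar W\ge1/2)\ge e^{-x}/16 .$$

If $x\le1$, this is at least $1/44$.

If $x>1$, it is at least $e^{-4x}$. Gaussian isoperimetry then places $g$ within distance $\sqrt{8x}\le23\lambda^2/\sqrt n$ of $\{\bar W\ge1/2\}$ with probability at least $1/2$. Since $\log\bar W$ is λ-Lipschitz in $g$, this implies $\bar W\ge W_{\min}$.

In either case, the draw succeeds with probability at least $1/44$, independently of the screen.

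**Error at an arbitrary parameter.** Suppose $\theta'$ is not tame, or $\|z_D\|\ge\varepsilon/2$, or $\|z_R\|\ge t\sqrt L/r$. Then the screen passes with probability at most $\delta/A$.

Otherwise, (4) shows that every unacceptable candidate lies in $\mathcal B=\{i:u_i^\top z_R\le-t\}$. We may assume $\mathcal B\neq\emptyset$. With $\Lambda=\|z_R\|^2/t^2$, we then have

$$1\le\Lambda<L/r^2,\qquad\text{and hence}\qquad \Psi<L/A.$$

For $A\ge32$, this forces $d\ge L$. It also forces $s\ge\delta^{-1/2}$, since otherwise $Y\ge e^{L/4}$ and $\Psi_{\rm size}\ge L/16$. Using $d\le2n$ and $\log(1+Y)\ge Y/(1+Y)$, we obtain

$$\lambda^2=\frac L2,\qquad r^2\ge\frac{AL^2}{4n},\qquad r^2\ge\frac{A\log^2(1+Y)}L\ge\frac{A}{s\delta(1+Y)^2}. \tag{12}$$

For $i\in\mathcal B$, we have $\mathbb E_{\theta'}W_i=\exp(\lambda\sqrt Nu_i^\top z_R)\le e^{-\lambda r}$. The draw therefore returns $i$ with probability at most

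$$\frac{\mathbb E_{\theta'}W_i}{sW_{\min}}\le\frac2s\exp\Big(\frac{23\lambda^3}{\sqrt n}-\lambda r\Big)\le\frac2se^{-\lambda r/2}\le\frac2{s(1+Y)^2}.$$

The last two inequalities follow from (12) when $A\ge46^2$.

The screen passes with probability at most $\min\{1,4/(r^2\Lambda)\}$. This is trivial if $r^2\Lambda<4$. Otherwise, take the largest $l$ with $4^l\le r^2\Lambda<L$. The corresponding graded test passes with probability at most $4^{-l-1}\le1/(r^2\Lambda)$.

The screen and the draw are independent. By (G3) and (12), the error probability is at most

$$\frac{8C_1}{r^2s(1+Y)^2}+2e\exp\Big(-\frac n{C_1\Lambda}\Big)\le\frac{8C_1\delta}A+2e\exp\Big(-\frac{AL}{4C_1}\Big)\le\frac{9C_1\delta}A,$$

provided $A_0$ is a sufficiently large absolute constant. ∎

### C.4 PROOF OF THEOREM 4

By Lemma 3, Algorithm 1 errs with probability at most $\sum_p9C_1\delta/(A_0p^2)\le\delta/2$ at every parameter. Its expected cost at θ is at most

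$$\sum_{p\ge1}(87/88)^{p-1}\,CA_0^2p^4\,\Psi/t^2\le CH\Psi,$$

where we used (3) and $t=\beta\varepsilon/2$.

The fallback samples all queries in rotation. It maintains shrinking confidence intervals around their empirical means, valid simultaneously at all times with probability at least $1-\delta/2$. After inverting μ, these give intervals for every $\Delta_i$. It returns an arm whose interval lies below ε, or declares emptiness when all intervals lie above ε. By the strong law of large numbers, it stops almost surely whenever $\min_i\Delta_i\ne\varepsilon$.

Alternate the queries of the two procedures and return the first answer. The combined algorithm is δ-correct and uses at most twice as many queries as Algorithm 1. ∎

### C.5 PROOF OF THEOREM 7

The lower bound follows from (1).

For the upper bound, fix $\omega\in(0,1/2)$, and let $\beta=\omega^2$ and $n=s=\lceil\delta^{-\gamma}\rceil$. Use the instance of Section 3 with $u_i=e_i$ and with the $b_j$ ranging over $\{\pm1\}^n$. A uniform sign vector $b$ satisfies $\mathbb E(b^\top z)^4\le3\|z\|^4$. Paley–Zygmund therefore gives (G1) with an absolute α, so Lemma 10 applies. Property (G2) holds with 1 in place of 8. The argument for (3) now gives

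$$H\ge(\beta\varepsilon)^{-2}=(1-\omega)^2/t^2 .$$

Choose ε small enough that $C_*+2^n\le\omega^2/t^2$. For phases $p\ge1$, define

$$\delta_p=2^{-p-1}\delta,\qquad a=\sqrt{2(1-\omega)\gamma L},\qquad r_p=\Big(\sqrt{2\log\tfrac1{\omega^2\delta_p}}-a\Big)_+ .$$

In phase $p$, run COARSE$(\delta_p)$ and NORM$(m,t/\omega,\delta_p)$ for both modalities. Note that $t/\omega\le\varepsilon/2$. If all three tests pass, sample the probes equally, with $N$ the smallest positive multiple of $2^n$ that is at least $r_p^2/t^2$. Form $g$ as in Algorithm 1. If $\max_ig_i\ge a$, return a maximizing candidate.

**Error.** If $\theta'$ is not tame or some $\|z_m\|\ge t/\omega$, the tests pass with probability at most $\delta_p$. Otherwise, at most $\omega^{-2}$ coordinates of $z_R$ are at most $-t$. By (4), these include all unacceptable candidates. Each is returned with probability at most $e^{-(a+r_p)^2/2}\le\omega^2\delta_p$. The total error over all phases is thus at most $\sum_p\delta_p=\delta/2$.

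**Cost.** At θ, the coordinates of $g$ are independent standard Gaussians. As $\delta\to0$,

$$s\,\mathbb P(g_1\ge a)\ge e^{\omega\gamma L-O(\log L)}\to\infty.$$

Each phase therefore fails to return an arm with probability $o(1)$, uniformly in $p$. Phase $p$ costs at most

$$t^{-2}\big(r_p^2+C\omega^2\log(1/\delta_p)\big)=O_\omega\big((L+p)/t^2\big).$$

The phases after the first consequently contribute $o(L)/t^2$ in expectation.

Give the fallback one query after every $\lceil1/\omega\rceil$ queries of this procedure. The combined algorithm is δ-correct, and

$$\limsup_{\delta\to0}\frac{F(\lceil\delta^{-\gamma}\rceil,\delta)}{2L}\le\frac{1+\omega}{(1-\omega)^2}\Big[\big(1-\sqrt{(1-\omega)\gamma}\big)_+^2+C\omega^2\Big].$$

Letting $\omega\downarrow0$ completes the proof. ∎
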